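\documentclass{article}

\usepackage[authoryear,round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Zp}{\mathbb{Z}_{\geq 0}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\mlaf}{\mathrm{AF}_{\mathrm{ml}}}
\newcommand{\caaf}{\mathrm{AF}_{\mathrm{ca}}}
\newcommand{\SP}{\mathrm{SP}}

\title{An Exchange Proof for the Arc Flow Models\\ of the Colored Bin Packing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  This paper concerns the Colored Bin Packing Problem (CBPP), in which neighboring items in a bin must differ in color. Borges, Schouery and Miyazawa showed that their color-alternating arc flow formulation models the CBPP, and that its linear relaxation is as strong as that of a larger, multilayered formulation. We derive both results from one short argument. A flow is decomposed into paths with no regard for colors. The color constraints then guarantee that, wherever one path repeats a color, another path passes through the same vertex without using that color there, and exchanging their tails removes the repetition. The argument uses no matching theorem and is the same for integer and fractional flows. A similar exchange proves the characterization, by the same authors, of the sets of items that can share a bin.
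\end{abstract}

\section{Introduction}\label{sec-intro}

In the \textit{Bin Packing Problem} (BPP), items of given lengths are to be distributed among as few bins of a fixed capacity as possible. The \textit{Colored Bin Packing Problem} (CBPP) also gives each item a color, and asks that the contents of each bin be lined up so that neighbors have different colors. It arises, for instance, when programs and advertisements must take turns within broadcast slots of fixed duration.

An arc flow model represents a bin by a path and a packing by the sum of its paths. The sum does not record which arcs were consecutive, and this is precisely what the color rule is about. Even so, \citet{borges24} found that one linear inequality for each vertex and color is enough to ensure that a flow comes from a valid packing. Our purpose is to give a simpler proof of this fact.

\subsection{Previous Works}

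The case of two colors is due to \citet{balogh13} and the general problem to \citet{dosa14}. Exact methods began with \citet{borges24}, who proved three theorems. Their Theorem~1 describes the feasible bins by counting colors. Their Theorem~2, the main result, says that the color-alternating formulation $\caaf$ models the CBPP\@. Their Theorem~3 says that $\caaf$ and the multilayered formulation $\mlaf$ give the same linear programming bound. (All our references to that paper are to its arXiv version of May 2023.)

Their proof of Theorem~2 extracts alternating paths one after another, and so must keep the remaining flow feasible. To this end it studies which color constraints can be tight together (Lemma~4 and Corollary~1), defines blocked arcs, and finds an unblocked arc by an analysis of three cases (Lemma~5). It then analyzes a recursive algorithm (Lemma~6) and treats the converse separately (Lemma~7). Two further lemmas give Theorem~3.

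Since then, \citet{silva24} have developed heuristics for the CBPP, \citet{ciccarelli26} have studied the corresponding knapsack problem, and \citet{boyer26} have given a branch-and-price algorithm. The last paper also states a greedy rule for ordering a feasible bin. We know of no later proof of Theorems~2 and~3.

\subsection{Related Works}

The pattern model of the BPP goes back to \citet{gilmore61} and the arc flow model to \citet{carvalho99}. The two are linked by the ordinary decomposition of a flow into paths \citep{ford62}.

Conditions like the color constraints of $\caaf$ are familiar from the study of Euler tours in which consecutive edges differ in color; see \citet{kotzig68} for graphs and \citet{carraher13} for digraphs. \citet{sheng17} call a digraph that satisfies them \textit{color-balanced}, and decompose such digraphs into alternating circuits when there are two colors. A standard way to use such conditions is to pair the arcs entering each vertex with those leaving it, for instance by the theorem of \citet{hall35}. After each arc is split into unit copies, this would also prove Theorem~2. That route leaves the essential step to the matching theorem, and needs an additional step for fractional flows.

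The moves that we use are classical. Cutting and reconnecting trails at a common vertex is a basic tool for alternating Euler tours \citep[see][]{pevzner95}, and the reversal of a block of a sequence is the 2-opt move of \citet{croes58}.

\subsection{Our Contributions}

We prove all three theorems of \citet{borges24}, under their original numbers and without using any outside result. The models and the statements are theirs, and our contribution is the proof. It rests on Identity~\eqref{eq:key}, which expresses a color constraint in terms of an \emph{arbitrary} path decomposition. The identity shows at once that the constraints are necessary, and it supplies the exchange that shows they are sufficient. Since an exchange does not alter the flow, there is no feasibility to maintain and no need to examine tight constraints.

Section~\ref{sec-prelim} fixes notation and proves Theorem~\ref{theo:bin}, on which nothing else depends. Section~\ref{sec-pseudo} recalls the two formulations and gives the exchange argument, Lemma~\ref{lemma:exchange}. Its integer case yields Theorem~\ref{theo:main} and its real case yields Theorem~\ref{theo:lp}. Section~\ref{sec-conclusions} has some closing comments.

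\section{Preliminaries}\label{sec-prelim}

We write $[k]=\{1,\dots,k\}$. The symbol $\K$ stands for either $\Zp$ or $\Rp$, so that a model and its linear relaxation can be treated together.

\paragraph{Colored Bin Packing Problem (CBPP)}
We are given positive integers $L$ (the capacity) and $Q$ (the number of colors), and a finite set $\I$ of items. Item $u$ has a positive integer length $l_u$, a positive integer demand $d_u$, and a color $c_u\in[Q]$. No two items agree in both length and color. A \textit{pattern} is a nonempty sequence of items, repetitions allowed, whose total length is at most $L$ and whose consecutive terms differ in color. A solution with $z$ bins is a multiset of $z$ patterns in which each item $u$ occurs exactly $d_u$ times altogether, and $z$ is to be minimized.

\medskip
Let $n_u(P)$ be the number of occurrences of $u$ in the pattern $P$. By definition, the CBPP is the case $\K=\Zp$ of the set-partition model
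\begin{equation}\label{eq:sp}
  \SP:\qquad \min \sum_P \lambda_P
  \quad\text{s.t.}\quad
  \sum_P n_u(P)\,\lambda_P=d_u \ \text{ for } u\in\I,
  \qquad \lambda_P\in\K \ \text{ for each pattern } P.
\end{equation}

For a finite set $S$ of copies of items, let $S_q$ consist of those of color $q$, and let $q^*$ be a most frequent color. The \textit{color discrepancy} of $S$ is $\delta=\max_q\,(|S_q|-|S\setminus S_q|)$.

\begin{theorem}[\citealp{borges24}]\label{theo:bin}
  The following conditions on $S$ are equivalent:
  \begin{enumerate}
    \item $S$ can be ordered so that neighbors differ in color;
    \item $|S_{q^*}|\leq\lceil |S|/2\rceil$;
    \item $\delta\leq 1$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Conditions 2 and 3 both say that $2|S_q|\leq |S|+1$ for all $q$. Any ordering of $S$ has $|S|+1$ gaps, counting the two ends. Let $B_q$ be the number of gaps that touch two items of color $q$, and $N_q$ the number that touch none. Each item touches two gaps, so $2|S_q|=|S|+1+B_q-N_q$. Thus, whatever the ordering, Conditions 2 and 3 say that $B_q\leq N_q$ for all $q$.

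  This holds under Condition 1, which provides an ordering with every $B_q=0$. Conversely, suppose it holds, and take an ordering that minimizes $\sum_q B_q$. If some $B_q>0$, then $N_q>0$. Choose a gap of each kind and reverse the block between them. Each of the two gaps now touches exactly one item of color $q$, and all other pairs of neighbors are preserved. This contradicts minimality.
\end{proof}

\section{Pseudo Polynomial Models}\label{sec-pseudo}

Both models are built on a finite acyclic directed multigraph with a \textit{source}, which no arc enters, and one or more \textit{sinks}, which no arc leaves. A \textit{flow} over $\K$ assigns a number $x_e\in\K$ to each arc $e$, so that inflow equals outflow at every other vertex. Its \textit{value} is the outflow of the source. By a \textit{path} we always mean a path from the source to a sink.

Any weights $\lambda_P\in\K$ on the paths define a flow $x_e=\sum_{P\ni e}\lambda_P$, of value $\sum_P\lambda_P$. We then call $\lambda$ a \textit{decomposition} of $x$ over $\K$. For completeness we prove the following textbook fact, in which colors play no part.

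\begin{lemma}\label{lemma:flow}
  Every flow over $\K$ has a decomposition over $\K$.
\end{lemma}

\begin{proof}
  By conservation and acyclicity, any arc with positive flow extends to a path of such arcs. Give this path the least flow on its arcs as its weight, subtract it, and use induction on the number of arcs with positive flow.
\end{proof}

\subsection{Multilayered Arc Flow}\label{sec-ml}

The graph $H$ has the source $(0,0)$ and the vertices $(j,q)$ for $j\in[L]$ and $q\in[Q]$. Its sinks are the vertices $(L,q)$. For each vertex $(i,p)$ and each item $u$ with $c_u\neq p$ and $i+l_u\leq L$, an arc from $(i,p)$ to $(i+l_u,c_u)$ \textit{carries} $u$. For $i\in[L-1]$ and $q\in[Q]$, a \textit{loss-arc}, which carries nothing, goes from $(i,q)$ to $(L,q)$. The model is\footnote{The sinks together receive $z$ units. The display in \citet{borges24} writes $z$ for each sink, but their text makes clear that the total is meant.}
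\begin{alignat}{2}
  \mlaf:\qquad & \min        &\quad& z \notag\\
               & \text{s.t.} && y \text{ is a flow of value } z \text{ in } H \text{ over } \K, \label{ml:flow}\\
               &             && \sum_{e \text{ carries } u} y_e=d_u \qquad\text{for } u\in\I, \label{ml:demand}
\end{alignat}
with $\K=\Zp$, and its linear relaxation has $\K=\Rp$.

Along item-carrying arcs, a vertex records the length packed so far and the color of the last item. Hence reading off the items along a path is a bijection from the paths of $H$ to the patterns. Its inverse lays out the items from the source and adds a loss-arc if their total length is less than $L$.

\subsection{Color-Alternating Arc Flow}\label{sec-ca}

The multigraph $G$ has the vertices $0,\dots,L$, the source $0$, and the sink $L$. We write $(i,j,q)$ for an arc of color $q$ from $i$ to $j$. The arc set $A$ consists of an arc $(i,i+l_u,c_u)$ carrying $u$, for each $u\in\I$ and $0\leq i\leq L-l_u$, and a loss-arc $(i,L,Q+1)$ for each $i\in[L-1]$. The model is
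\begin{alignat}{2}
  \caaf:\qquad & \min        &\quad& z \notag\\
               & \text{s.t.} && x \text{ is a flow of value } z \text{ in } G \text{ over } \K, \label{ca:flow}\\
               &             && \sum_{(i,j,q)\in A} x_{ijq}-\sum_{\substack{(j,k,r)\in A\\ r\neq q}} x_{jkr}\leq 0
                                \qquad\text{for } j\in[L-1],\ q\in[Q], \label{ca:color}\\
               &             && \sum_{e \text{ carries } u} x_e=d_u \qquad\text{for } u\in\I, \label{ca:demand}
\end{alignat}
again with $\K=\Zp$, or with $\K=\Rp$ for the linear relaxation.

A path has the \textit{transition} $(a,b)$ at $j\in[L-1]$ if it enters $j$ by an arc of color $a$ and leaves by an arc of color $b$. Here $a\in[Q]$, since loss-arcs end at $L$. A transition $(q,q)$ is a \textit{repetition}, and a path without repetitions is \textit{alternating}. Just as in $H$, reading off the items is a bijection from the alternating paths of $G$ to the patterns.

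\begin{lemma}\label{lemma:exchange}
  A flow $x$ in $G$ over $\K$ satisfies Constraints~\eqref{ca:color} if and only if it has a decomposition over $\K$ in which every path of positive weight is alternating.
\end{lemma}

\begin{proof}
  Let $\lambda$ be any decomposition of $x$. Among the paths through $j$, let $B_{jq}$ be the total weight of those whose transition at $j$ is $(q,q)$, and $N_{jq}$ that of those whose transition at $j$ does not contain $q$. One unit of weight with transition $(a,b)$ at $j$ contributes $\mathbf{1}_{a=q}-\mathbf{1}_{b\neq q}$ to the left side of~\eqref{ca:color}. This is $1$, $0$ or $-1$ according as both, one or neither of $a$ and $b$ equal $q$. Therefore
  \begin{equation}\label{eq:key}
    \sum_{(i,j,q)\in A} x_{ijq}-\sum_{\substack{(j,k,r)\in A\\ r\neq q}} x_{jkr}\;=\;B_{jq}-N_{jq}.
  \end{equation}
  If $\lambda$ uses only alternating paths, then every $B_{jq}$ is zero and~\eqref{ca:color} follows.

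  Conversely, assume~\eqref{ca:color}. Choose a decomposition $\lambda$ over $\K$ that minimizes $\Phi=\sum_{j,q}B_{jq}$, the weighted number of repetitions. One exists because $\Phi$ is linear and the decompositions form a closed and bounded set, which is nonempty by Lemma~\ref{lemma:flow}. Suppose that some $B_{jq}>0$. Then $N_{jq}>0$ by~\eqref{ca:color} and~\eqref{eq:key}. So there are paths $P$ and $R$ of positive weight whose transitions at $j$ are $(q,q)$ and $(a,b)$, with $a\neq q$ and $b\neq q$.

  Cut them at $j$, as $P=P_1P_2$ and $R=R_1R_2$. Subtract $\varepsilon=\min\{\lambda_P,\lambda_R\}$ from the weights of $P$ and $R$, and add it to the weights of the paths $P_1R_2$ and $R_1P_2$. Every arc keeps its flow, so the result is a decomposition of $x$ over $\K$. The new pair of paths has the same transitions as the old pair, except at $j$, where
  \[
    (q,q),\ (a,b)\qquad\text{become}\qquad (q,b),\ (a,q).
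  \]
  Neither new transition is a repetition, so $\Phi$ falls by at least $\varepsilon>0$, a contradiction. Hence $\Phi=0$.
\end{proof}

The main theorem is now a matter of reading paths as patterns.

\begin{theorem}[\citealp{borges24}]\label{theo:main}
  Formulation $\caaf$ models the CBPP: its feasible flows of value $z$ are exactly the sums of the paths of the CBPP solutions with $z$ bins.
\end{theorem}

\begin{proof}
  Identify patterns with alternating paths. By Lemma~\ref{lemma:exchange}, the solutions of~\eqref{ca:flow} and~\eqref{ca:color} are exactly those given by $x_e=\sum_{P\ni e}\lambda_P$ and $z=\sum_P\lambda_P$, for weights $\lambda_P\in\K$ on the patterns. Under this substitution, \eqref{ca:demand} reads $\sum_P n_u(P)\lambda_P=d_u$. So $\lambda\mapsto(x,z)$ maps the feasible set of $\SP$ onto that of $\caaf$ and preserves the objective value. Now take $\K=\Zp$.
\end{proof}

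As an illustration, let $L=2$ and take three items of length $1$ and demand $2$, with colors $1$, $2$ and $3$. The three paths colored $(1,2)$, $(1,2)$ and $(3,3)$ add up to a feasible flow. One exchange turns them into the packing $(1,2)$, $(1,3)$, $(3,2)$.\footnote{This flow also shows the care needed when paths are extracted instead. None of its color constraints is tight, so the algorithm \textsc{DecomposeAF}, as printed in the arXiv version of \citet{borges24}, may select the path $(1,2)$. It then removes both units of that path and leaves the infeasible remainder $(3,3)$. The amount removed should also be limited by the slack of the color constraints. The theorems themselves are unaffected.}

\subsection{Comparing \texorpdfstring{$\mlaf$ and $\caaf$}{AFml and AFca}}

Nothing above required integrality until the last step, so the comparison of the relaxations needs no new argument.

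\begin{theorem}[\citealp{borges24}]\label{theo:lp}
  The linear relaxations of $\mlaf$, $\caaf$ and $\SP$ attain the same set of objective values. In particular, they give the same lower bound.
\end{theorem}

\begin{proof}
  Take $\K=\Rp$. The proof of Theorem~\ref{theo:main} maps the feasible set of $\SP$ onto that of $\caaf$, preserving the objective value. Now identify patterns with the paths of $H$. By Lemma~\ref{lemma:flow}, the solutions of~\eqref{ml:flow} are exactly those given by $y_e=\sum_{P\ni e}\lambda_P$ and $z=\sum_P\lambda_P$ with $\lambda_P\in\K$, and~\eqref{ml:demand} then reads $\sum_P n_u(P)\lambda_P=d_u$. So the feasible set of $\SP$ also maps onto that of $\mlaf$, preserving the objective value.
\end{proof}

\section{Concluding Remarks}\label{sec-conclusions}

The color constraint for $j$ and $q$ says that, at $j$, the paths that repeat $q$ weigh no more than the paths that avoid $q$. Both the correctness of $\caaf$ and the strength of its relaxation follow from this reading by a single exchange.

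The proof also recovers a packing from an integer solution: decompose the flow as for the BPP, and exchange tails while a repetition remains. Each repetition is followed by an item, so $\Phi\leq\sum_u d_u$ at the start, and at most that many exchanges take place. Since Lemma~\ref{lemma:exchange} does not involve the demands, a rational solution can be decomposed in the same way after clearing denominators.

Finally, Lemma~\ref{lemma:exchange} makes no use of the lengths. It holds for any acyclic network with colored arcs, provided that~\eqref{ca:color} is imposed for every color at every vertex other than the source and the sinks. In particular, it applies to the graphs reduced by normal patterns that \citet{borges24} use in their computations.

\end{document}
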